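# Why Does Adam Reach the Edge of Stability at the Critical Batch Size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai et al. (2026) found that language models trained with AdamW reach the Edge of Stability (EoS) only above a batch size threshold, and that this threshold tracks the critical batch size. We prove that, for Adam on noisy quadratics with diffuse gradient noise, the two thresholds are one phase transition. Under square-root scaling $\eta=\eta_1\sqrt B$, it occurs at
$$B_c=\frac{2(1+\beta_1)}{(1-\beta_1)\,\eta_1\,\lambda_{\max}(D^{-1}H)},$$
where $H$ is the Hessian and $D$ holds the coordinatewise standard deviations of a sample gradient. The ratio of the critical learning rate (LR) to the training LR approaches $\max\{1,B_c/B\}$. Below $B_c$, the loss as a function of the number of samples does not depend on $B$. Above $B_c$, Adam stays at the edge at every step after a transient, and it loses sample efficiency by an amount given by a convex program. The results hold for a single trajectory with momentum and an evolving preconditioner, as $\beta_2\to1$. They need no spectral gap and no commutation between curvature and noise. At bounded effective dimension, the number of parameters may be as large as $\exp(o((1-\beta_2)^{-1/3}))$.

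## 1 Introduction

Batch size is usually transferred in Adam through one approximation. If noise dominates the mini-batch gradient, the second-moment estimate of coordinate $i$ is close to $\sigma_i^2/B$, so the average update is
$$x_{t+1}-x_t\approx-\eta\sqrt B\,D^{-1}\nabla L(x_t),\qquad D=\operatorname{diag}(\sigma).\tag{1}$$
With $\eta\propto\sqrt B$, progress per sample is then independent of $B$ (Malladi et al., 2022). The *critical batch size* (CBZ) marks the end of this regime.

Cai et al. (2026) measured a second threshold. They froze Adam's preconditioner at a checkpoint and estimated the largest stable LR $\eta_\star$ of the local quadratic model. The factor $q=\eta_\star/\eta$ falls to about one only above a certain *EoS batch size* (EBZ). Across five datasets, EBZ and CBZ had correlation $0.95$.

Their theory concerns the frozen system and leaves this relation open. An explanation faces three difficulties. (i) The preconditioner must evolve, since it determines $q$. (ii) Small-LR approximations cannot see the edge, and standard averaging fails there because the fast dynamics stop contracting. (iii) The agreement is a high-dimensional effect (Remark 5.9), so the estimates should allow far more than $1/(1-\beta_2)$ parameters.

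**Our Contributions.** We analyze the coupled dynamics of parameters, momentum and preconditioner on both sides of the transition.

- We prove that $1/q$ approaches $\min\{1,B/B_c\}$. The bound holds at all steps of a trajectory simultaneously, so it excludes both overshoots and spikes that throw Adam off the edge (Theorem 5.4).
- We identify the preconditioner and the loss curve at every batch size. Approximation (1) holds up to $B_c$, and the preconditioner departs from it beyond $B_c$ (Theorems 5.6 and 5.7).
- We deduce that EBZ and CBZ both converge to $B_c$ as their tolerances shrink (Corollary 5.8).

## 2 Related Work

**Edge of Stability.** Cohen et al. (2021, 2022) documented EoS for gradient descent and adaptive methods. Cohen et al. (2024) modeled it by central flows. They derived heuristically that the stationary preconditioner of full-batch RMSProp solves a convex program. Our program (7) is theirs, with the noise level in place of the full-batch gradient. Regis and Chewi (2026) derive a central flow for Adam, and Berthier (2026) and Triggiano (2026) give perturbative and averaging analyses for gradient descent. Fong and Yang (2026) prove that deterministic Adam is driven back toward the edge on rank-one quadratics.

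**Critical Batch Size.** McCandlish et al. (2018) relate CBZ to the gradient noise scale. Zhang et al. (2019) study it on noisy quadratics with fixed preconditioners. For SGD on least squares, stability limits the linear growth of the LR with $B$ (Jain et al., 2018; Ma et al., 2018). These linear methods diverge beyond their stability threshold, so they have no phase in which they hold themselves at the edge. Malladi et al. (2022) justify (1) in a small-LR limit.

**Comparison with Lavie et al. (2026) and Meterez et al. (2026).** Lavie et al. use dynamical mean-field theory for normalized SGD, which adapts one scalar step size. They find a batch size that separates a noise-driven edge from a curvature-driven edge, and they distinguish it from CBZ. Meterez et al. show that convex quadratic models can predict stretches of LLM training, and they report a noise-driven edge at small batches. We give proofs for coordinatewise adaptation with momentum. Our noise is additive, so only the curvature-driven edge is present.

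## 3 Preliminary

**Notation.** Operations and inequalities on vectors are coordinatewise. For a positive vector $p$, write $P=\operatorname{diag}(p)$ and $|z|_p^2=z^\top P^{-1}z$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H^2=x^\top Hx$.

**Problem Setup.** Let $L(x)=b^\top x+\frac12x^\top Hx$ on $\mathbb R^d$, with $H\succeq0$ and $H\ne0$. The mini-batch gradient is $g_t=\nabla L(x_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,\Sigma/B)$ are independent. Put
$$\sigma_i=\sqrt{\Sigma_{ii}}>0,\qquad D=\operatorname{diag}(\sigma),\qquad n=\sigma/\sqrt B.$$
We call $n$ the *noise floor*. With $\beta=\beta_1\in[0,1)$ and $\varepsilon=1-\beta_2$, Adam is
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad p_t^2=(1-\varepsilon)p_{t-1}^2+\varepsilon g_t^2,\qquad x_{t+1}=x_t-\eta P_t^{-1}m_t,$$
started from $x_1=0$, $m_0=0$ and a given $p_0$. There is no bias correction, weight decay or stabilizing constant. We write $\eta=\eta_1\sqrt B$. Square-root scaling also takes $\varepsilon\propto B$, so a fixed sample budget is a fixed value of $\varepsilon t$.

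**The Critical LR.** Let
$$\Lambda=\frac{2(1+\beta)}{1-\beta},\qquad S(p)=\frac{\eta\,\lambda_{\max}(P^{-1}H)}{\Lambda}.$$
With the preconditioner frozen at $p$, the critical LR of Cai et al. (2026) is $\eta/S(p)$ in this model. Their factor is therefore $q_t=1/S(p_t)$. Set
$$\lambda=\lambda_{\max}(D^{-1}H),\qquad B_c=\frac{\Lambda}{\eta_1\lambda},\qquad r=\frac B{B_c}=S(n).$$

## 4 Stability of Adam with a Frozen Preconditioner

In this section we rescale $x$ so that $\eta=1$. Fix $p$ and diagonalize $A=P^{-1/2}HP^{-1/2}$. Multiply the gradient, the previous momentum and the noise by $P^{-1/2}$, and let $s,\mu,\xi$ be their coordinates along an eigenvector with eigenvalue $\alpha$. One step is
$$m=\beta\mu+(1-\beta)(s+\xi),\qquad s'=s-\alpha m.\tag{2}$$
Without noise, it maps $(s,\mu)$ to $(s',m)$ by
$$F(\alpha)=\begin{pmatrix}1-(1-\beta)\alpha&-\beta\alpha\\1-\beta&\beta\end{pmatrix}.$$
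Let $\varrho(\alpha)$ be the larger of $(1+\sqrt\beta)/2$ and the spectral radius of $F(\alpha)$.

**Lemma 4.1.** *We have $\varrho\le1$ on $[0,\Lambda]$. For $\gamma\in(0,1)$ there is $c_\gamma>0$ with $\varrho(\alpha)\le1-c_\gamma\alpha$ on $[0,(1-\gamma)\Lambda]$. On bounded ranges of $\alpha\ge0$,*
$$\|F^j\|\le C\varrho^j,\qquad|(F^j)_{12}|\le C\alpha\varrho^j.$$
*For $\alpha>\Lambda$, the function $\varrho$ is increasing and exceeds one, and $|(F^j-F^{j-1})_{21}|\ge(1-\beta)\varrho^{j-1}$.*

Put $\bar\beta=\beta/(1-\beta)$. We use two energies, where the sums run over the eigenvectors of $A$:
$$V=L+\sum\Big[\frac{\beta(s^2+\alpha s\mu)}{1-\beta^2}-\bar\beta s\mu+\frac{\bar\beta^2\alpha\mu^2}2\Big],\qquad W=L+\sum\Big[\frac{s\mu}2+\frac{\Lambda\mu^2}8\Big].$$
Here $W$ is a form of the usual heavy-ball energy. The energy $V$ is chosen so that its dissipation changes sign exactly at the edge.

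**Lemma 4.2.** *One frozen step changes the energies by*
$$\Delta V=\sum\Big[-\Big(1-\frac\alpha\Lambda\Big)s^2+\frac{\alpha\xi^2}2+\xi\Big(\frac{\alpha s}{1+\beta}-s+\bar\beta\alpha\mu\Big)\Big],\qquad\Delta W\le\sum\frac{\xi^2}4.\tag{3}$$
*Moreover, there are $\omega,c,C,\gamma_0>0$, depending only on $\beta$, such that $U=V+\omega W$ satisfies the following. If $S(p)\le1+\gamma_0$, then for every state with position $x$ and every $x^\circ$,*
$$U-(1+\omega)\big[L(x^\circ)+\nabla L(x^\circ)^\top(x-x^\circ)\big]\ge c\|x-x^\circ\|_H^2-C|\nabla L(x^\circ)|_p^2.\tag{4}$$

For $0<\alpha<\Lambda$, apply (3) to a unit noise impulse in a mode at rest. The energy $V$ jumps by $\alpha/2$ and then returns to its initial value. The impulse response therefore satisfies
$$\sum_js_j^2=\frac{\alpha/2}{1-\alpha/\Lambda}.\tag{5}$$
This also holds for $\alpha=0$.

Identity (5) suggests the mechanism. Away from the edge, the gradient fluctuation in each sharp mode is bounded. When it is shared among many coordinates, it barely affects any second-moment estimate. Thus $p$ can rise above the noise floor only at the edge. For $B>B_c$ the noise floor is unstable, and $p$ has to rise.

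## 5 Stability of Adam with an Evolving Preconditioner

### 5.1 Assumptions

Let $\widehat H=D^{-1/2}HD^{-1/2}/\lambda$, which has norm one.

**Assumption 5.1 (Effective dimension).** $\widehat H_{ii}\le k\,\sigma_i/\|\sigma\|_1$ for all $i$.

**Assumption 5.2 (Diffuse noise).** For some $\nu\in(0,1]$ and $c_0,c_1\ge0$,
$$\nu\|\sigma\|_1\frac H\lambda\preceq\Sigma\preceq c_0D+c_1\frac H\lambda,\qquad\frac{\Lambda r}2\max_i\frac{c_0\widehat H_{ii}+c_1(\widehat H^2)_{ii}}{\sigma_i}\le\delta.$$

**Assumption 5.3 (Initial state).** $n\le p_0\le Kn$, $S(p_0)\le1$, and $|b|\le\vartheta n$.

The results are sharp when $\delta$ and $\vartheta$ are small. Small $\vartheta$ is the noise-dominated regime behind (1). Two examples show what small $\delta$ means.

- *Isotropic noise, $\Sigma\propto I$.* Take $k=d\max_i\widehat H_{ii}$, $\nu=1/d$ and $\delta=\Lambda rk/(2d)$. A summable spectrum with eigenvector entries $O(d^{-1/2})$ has $k=O(1)$ and $\delta=O(1/d)$.
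- *Hessian-aligned noise, $\Sigma\propto H$.* Take $k=\operatorname{tr}\widehat H$, $\nu=1/k$ and $\delta=\frac{\Lambda r}2\max_i(\widehat H^2)_{ii}/\widehat H_{ii}$. This is small when the sharp directions supply little of each diagonal entry of $H$.

**The Limit.** Fix $\beta$, $r>0$, $k$, $K$, $\tau>0$, $\delta\in(0,1)$ and $\vartheta\in(0,1]$. Everything else may vary with $\varepsilon$, subject to the assumptions and
$$\varepsilon\to0,\qquad\varepsilon\ell^3\to0,\qquad\ell:=\log\frac d{\nu\varepsilon}.\tag{6}$$
We write $o(1)$ for deterministic quantities that vanish in this limit, and "w.h.p." for probability $1-o(1)$.

### 5.2 Edge of Stability

**Theorem 5.4 (The transition).** *W.h.p., for all $t\le\tau/\varepsilon$,*
$$\min\Big\{1,\frac B{B_c}\Big\}\big(1-2\sqrt\delta-K^2e^{-\varepsilon t}\big)-C\vartheta-o(1)\le\frac1{q_t}\le\min\Big\{1,\frac B{B_c}\Big\}+o(1),$$
*where $C$ depends only on $\beta,r,k,K,\tau$.*

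Since $r=\eta\sqrt B\lambda/\Lambda$, this is also a transition in the LR. A run restarted with its LR multiplied by $\rho<1$ returns to EoS exactly when $\rho r\ge1$, up to the stated errors. This agrees qualitatively with the LR-drop experiments of Cai et al. (2026).

### 5.3 Critical Batch Size

Define
$$p_\star=\operatorname*{argmin}_{p>0,\ S(p)\le1}\sum_i\Big(p_i+\frac{n_i^2}{p_i}\Big),\qquad\mathcal E(B)=\frac1{\|n\|_1}\sum_i\frac{n_i^2}{p_{\star,i}}.\tag{7}$$
Let $\psi$ be a unit top eigenvector of $\widehat H$, and put $k_1=\max_i\psi_i^2\|\sigma\|_1/\sigma_i$. Since $\psi_i^2\le\widehat H_{ii}$, we have $1\le k_1\le k$.

**Proposition 5.5.** *If $B\le B_c$, then $p_\star=n$ and $\mathcal E(B)=1$. If $B>B_c$, then*
$$\frac1{k_1}\Big(1-\frac{B_c}B\Big)\le1-\mathcal E(B)\le1-\frac{B_c}B.$$

We measure distance to $p_\star$ by the relative entropy
$$\mathcal D(p)=\frac1{\|n\|_1}\sum_i\Big(p_i-p_{\star,i}-p_{\star,i}\log\frac{p_i}{p_{\star,i}}\Big).$$

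**Theorem 5.6 (The preconditioner).** *W.h.p., for all $t\le\tau/\varepsilon$,*
$$\mathcal D(p_t)\le e^{-\varepsilon t/2}\mathcal D(p_0)+\delta+\tfrac12\vartheta^2\varepsilon t+o(1).$$

**Theorem 5.7 (The loss curve).** *Let $\dot X=-\eta P_\star^{-1}\nabla L(X)$ with $X(1)=0$. Suppose $|\nabla L(X(t))|\le\vartheta n$ on $[1,\tau/\varepsilon]$. Then w.h.p., for all $1\le t\le\tau/\varepsilon$,*
$$\frac{|L(x_t)-L(X(t))|}{\eta\|n\|_1}\le4\vartheta^2t\Big(\delta+\vartheta^2+\frac{2\mathcal D(p_0)}{\varepsilon t}\Big)^{1/2}+\frac{o(1)}\varepsilon.$$

In these units, the natural scale of the loss decrease is $\vartheta^2t$. For $B\le B_c$ we have $\eta P_\star^{-1}=B\eta_1D^{-1}$, so the flow depends only on the number of samples. For $B>B_c$ its step sizes are reduced by the factors $n_i/p_{\star,i}$.

To compare the two thresholds, divide the loss decrease by the decrease $\eta_1Bt\,b^\top D^{-1}b$ that (1) predicts along a flat direction.

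**Corollary 5.8 (EBZ equals CBZ).** *Suppose $\max_i\sigma_i/\|\sigma\|_1=o(\varepsilon^2)$ and $b_i=\pm\vartheta n_i/2$ with independent uniform signs. Then w.h.p., at $t=\lfloor\tau/\varepsilon\rfloor$,*
$$\Big|\frac{-L(x_t)}{\eta_1Bt\,b^\top D^{-1}b}-\mathcal E(B)\Big|\le16\Big(\delta+\vartheta^2+\frac{2\mathcal D(p_0)}\tau\Big)^{1/2}+o(1).$$
*Take the limit (6), then $\delta,\vartheta\to0$, then $\tau\to\infty$. The critical LR factor becomes $\max\{1,B_c/B\}$ and the sample efficiency becomes $\mathcal E(B)$. For $0<\zeta<1/k_1$, let $\mathrm{EBZ}_\zeta$ be the least $B$ with factor at most $1+\zeta$. Let $\mathrm{CBZ}_\zeta$ be the supremum of the $B$ with efficiency at least $1-\zeta$. Then*
$$\mathrm{EBZ}_\zeta=\frac{B_c}{1+\zeta},\qquad\frac{B_c}{1-\zeta}\le\mathrm{CBZ}_\zeta\le\frac{B_c}{1-k_1\zeta}.$$

**Remark 5.9 (The role of diffuseness).** This calculation is formal and is not used below. For $d=1$ and $b=0$, equating $p^2$ with the stationary second moment given by (5) yields
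$$(r/S)^2=1+\frac{\Lambda S}{2(1-S)}.$$
At $\beta=0.9$, the step size falls $10\%$ below (1) at $r\approx0.014$, while $q=1.1$ requires $r\approx12.6$. The two thresholds then differ by nearly three orders of magnitude.

**Remark 5.10 (Some bound on the dimension is necessary).** Take $\Sigma\propto I$, $H\propto\mathbf 1\mathbf 1^\top$, $b=0$, $r>1$ and $p_0=rn$. Then $\nabla L(x_t)=y_tn$, where
$$y_{t+1}=y_t-\frac{\Lambda r}d\sum_i\frac{m_{t,i}}{p_{t,i}}.$$
Fix $\varepsilon$ and $t$, and let $d\to\infty$. Induction, symmetry of the noise and the law of large numbers give $y_t\to0$ in probability. By Jensen's inequality, the limit of $S(p_t)$ is at least $r[1+(r^2-1)(1-\varepsilon)^t]^{-1/2}$. So the upper bound in Theorem 5.4 fails if $d$ grows fast enough.

## 6 Conclusion

On noisy quadratics with diffuse noise, Adam reaches EoS at the same batch size at which it starts to lose sample efficiency. Both happen when the noise floor ceases to be a stable preconditioner.

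Two extensions remain open. (i) The model has a fixed convex Hessian and additive Gaussian noise, so it omits progressive sharpening, negative curvature and Hessian noise. (ii) The $o(1)$ terms depend on the effective dimension, and we do not obtain useful constants at $\beta_2=0.95$.

## A Theoretical Analysis

This appendix states the estimates behind the main results. Appendix B deduces the theorems from them, Appendix C proves the central estimate, and Appendix D proves the remaining lemmas.

### A.1 Setting

Replace $L(x)$ by $L(\eta x)/(\eta\|n\|_1)$, and divide $g,m,p,n$ by $\|n\|_1$. We may then assume $\eta=1$ and $\sum_in_i=1$. Write $N=\operatorname{diag}(n)$, $\Gamma=\operatorname{Cov}(\xi_t)$ and $\kappa=\Lambda rk$. Now $H=\Lambda rN^{1/2}\widehat HN^{1/2}$, and for some $\kappa_0,\kappa_1\ge0$ the assumptions read
$$H_{ii}\le\kappa n_i^2,\qquad\frac\nu{\Lambda r}H\preceq\Gamma\preceq\kappa_0N+\kappa_1H,\qquad\kappa_0H_{ii}+\kappa_1(HN^{-1}H)_{ii}\le2\delta n_i^2.\tag{8}$$
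The first inequality implies
$$|H^{1/2}y|\le\sqrt\kappa\|y\|\,n,\qquad\|H^{1/2}z\|\le\sqrt\kappa\sum_in_i|z_i|,\qquad\|H^{1/2}\operatorname{diag}(z)H^{1/2}\|\le\kappa\sum_in_i^2|z_i|.\tag{9}$$

All times are at most $t_{\max}=\lceil\tau/\varepsilon\rceil+1$. Unless stated otherwise, constants depend only on $\beta,r,k,K,\tau$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Write $s_t=\nabla L(x_t)$ and $|z|_t=|z|_{p_t}$. We will often use
$$p_t\ge(1-\varepsilon)^{(t-u)/2}p_u,\quad\text{and hence}\quad|z|_t\le C|z|_u\qquad(u\le t).\tag{10}$$
Define
$$a_t=1+|s_t|_{t-1}^2+|m_{t-1}|_{t-1}^2,\qquad a_t^+=a_t+|\xi_t|_n^2,\qquad\theta_t=\varepsilon+\max_i\frac{\varepsilon g_{t,i}^2}{p_{t-1,i}^2}.$$
The amplitude $a_t$ is $\mathcal F_{t-1}$-measurable. For $\varepsilon\le1/2$, the update of $p$ gives
$$|p_{t-1}/p_t-1|\le\min\{1,\ \varepsilon+\varepsilon g_t^2/p_{t-1}^2\}\le\theta_t.\tag{11}$$
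While $p\ge n/2$, we have $\|P^{-1/2}HP^{-1/2}\|\le2\Lambda r$, and therefore $|m_t|_t^2\le a_{t+1}\le Ca_t^+$.

### A.2 The Estimates

Put $\chi(p)=\sum_i(p_i-p_{\star,i})^2/p_i$. The inequality $\log z\ge1-1/z$ gives $\chi\ge\mathcal D$.

**Lemma A.1 (The convex program).** *We have $n\le p_\star\le Cn$, with $C$ independent of $\tau$. For every $p>0$,*
$$\sum_i\Big(1-\frac{n_i^2}{p_i^2}\Big)(p_i-p_{\star,i})\ge\chi(p)-C(S(p)-1)_+.$$

**Lemma A.2 (The noise floor).** *W.h.p., $\varepsilon\sum_t|\xi_t|_n^2\le C$, and for all $t$ we have $\xi_t^2\le C\ell n^2$ and $p_t\ge(1-o(1))n$.*

**Proposition A.3 (A priori bounds).** *W.h.p., the following hold for all $0\le u\le t$ with $1\le t\le t_{\max}$.*

(a) $S(p_t)\le1+o(1)$.

(b) $\theta_t+\varepsilon a_t^+\le o(1)$.

(c) $2\mathcal D(p_t)-2\mathcal D(p_u)+\varepsilon\sum_{j=u}^{t-1}\chi(p_j)\le\varepsilon[L(x_{u+1})-L(x_{t+1})]+\delta\varepsilon(t-u)+o(1)$.

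(d) $\varepsilon\sum_{j\le t}a_j^+\le C$ and $\|p_t\|_1\le C$.

Let $\bar\theta\to0$ be a deterministic bound for both (b) and $\varepsilon\ell$. Set $T=\lceil\bar\theta^{-1/10}\rceil$ and $R=\lceil\sqrt T\rceil$. By (11), preconditioners $O(T)$ steps apart agree up to a factor $1+O(T\bar\theta)$.

Call a sequence $z_t$ *negligible* if $\varepsilon\sum_t|z_t|_t^2\le o(1)$ w.h.p. Let $\bar x_t,\bar s_t,\bar\xi_t$ be averages over the times $t-R+1,\dots,t$, where $x_j=0$, $s_j=b$ and $\xi_j=0$ for $j\le0$.

**Lemma A.4 (Averaged iterates).** *We have $\bar x_{t+1}-\bar x_t=-P_t^{-1}(\bar s_t+f_t)$, where $f_t$ and $\bar s_{t+1}-\bar s_t$ are negligible. With $I_t=\varepsilon\sum_{1\le j<t}|\bar s_j|_j^2$, w.h.p. for all $t$,*
$$|\varepsilon L(x_t)+I_t|\le o(1),\qquad I_t\le\vartheta^2\varepsilon t+o(1).$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 5.4

The upper bound follows from Lemma A.2 and Proposition A.3(a). For the lower bound, we show that $p$ relaxes toward the noise floor whenever Adam is away from the edge.

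Set $\gamma=\sqrt\delta$. Call a time $j>2T$ *calm* if, at $u=j-T-1$, we have $S(p_u)\le1-\gamma$ and $p_u$ obeys the lower bound of Lemma A.2. This event is $\mathcal F_u$-measurable.

For calm $j$, write $s_j=y_j+z_j$. Here $y_j$ is the response of the gradient to $\xi_{u+1},\dots,\xi_{j-1}$ in the system frozen at $p_u$ and started from zero gradient and momentum. For other $j$, set $y_j=z_j=0$.

**Step 1. The noise response is small in every coordinate.** Given $\mathcal F_u$, the vector $y_j$ is centered Gaussian. Let $P=P_u$ and $A=P^{-1/2}HP^{-1/2}$. By (8),
$$P^{-1/2}\Gamma P^{-1/2}\preceq(1+o(1))\kappa_0I+\kappa_1A.$$
The covariance of $y_j$ is monotone in $\Gamma$, and this upper bound commutes with $A$. So (5) gives
$$\operatorname{Cov}(y_j\mid\mathcal F_u)\preceq\frac{1+o(1)}{2\gamma}\big(\kappa_0H+\kappa_1HN^{-1}H\big).$$
Since $\delta/\gamma=\gamma$, the conditional variance of $\xi_{j,i}+y_{j,i}$ is at most $(1+\gamma+o(1))n_i^2$.

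Let $Y_{j,i}$ be $(\xi_{j,i}+y_{j,i})^2/n_i^2$ minus its mean given $\mathcal F_{j-T-1}$, where $\mathcal F$ is trivial at negative times. Along each residue class of $j$ modulo $T+1$, these are martingale differences. Their conditional moment generating functions are at most $e^{Cz^2}$ for $|z|\le c$.

The weights $\varepsilon(1-\varepsilon)^{t-j}$ have squares summing to at most $C\varepsilon/T$ in each class. Apply Chernoff's bound, and take a union over coordinates, classes and intervals. W.h.p., every such weighted sum over an interval ending at $t$ is at most $C(\sqrt{\varepsilon T\ell}+\varepsilon T\ell)=o(1)$.

**Step 2. The remainder is small on average.** The vector $z_j$ is the sum of a freezing error and the noiseless frozen response to $(s_{u+1},m_u)$.

The freezing error is driven by the inputs $H(P_u^{-1}-P_l^{-1})m_l$. By Lemma 4.1, its $|\cdot|_u$-norm is at most $CT\bar\theta\sum_{l=u+1}^{j-1}\sqrt{a_l^+}$. This is negligible.

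For the frozen response, write $s_{u+1}=\bar s_{u+1}+H(x_{u+1}-\bar x_{u+1})$. The responses to the second summand and to $m_u$ both carry a factor $\alpha\varrho(\alpha)^T\le C_\gamma/T$. The total response therefore has norm at most
$$C|\bar s_{u+1}|_u+\frac{C_\gamma}T\sum_{l=u-R}^u\sqrt{a_l^+},$$
with $C$ independent of $\gamma$. The second term is negligible because $R/T\to0$. By Lemma A.4,
$$\varepsilon\sum_j|z_j|_j^2\le C\vartheta^2+o(1).$$

**Step 3. The preconditioner over a calm interval.** Suppose all times in $(v,t]$ are calm. Step 1 and Minkowski's inequality give $p_t\le\hat p+\hat z$, where
$$\hat p^2=(1-\varepsilon)^{t-v}p_v^2+\big(1-(1-\varepsilon)^{t-v}\big)(1+\gamma)n^2+o(1)n^2,\qquad\hat z^2=\varepsilon\sum_{j\le t}z_j^2.$$
By Cauchy–Schwarz, (10) and Step 2,
$$\|\hat z\|_1\le\|p_t\|_1^{1/2}\Big(\varepsilon\sum_{j\le t}|z_j|_t^2\Big)^{1/2}\le C\vartheta+o(1).$$
We have $1/p_t\ge1/\hat p-\hat z/\hat p^2$ and $\hat p\ge n/2$. Since $\Lambda S(p)=\|H^{1/2}P^{-1}H^{1/2}\|$, (9) yields
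$$S(p_t)\ge S(\hat p)-C\vartheta-o(1).$$

**Step 4. The last visit to the edge.** Suppose there is a last time $t_0\le t$ with $S(p_{t_0})>1-\gamma$. Take $v=\min\{t,t_0+2T+1\}$. Then $\hat p^2\le(1+\gamma+o(1))p_{t_0}^2$, so $S(\hat p)\ge1-2\gamma-o(1)$.

If there is no such time, take $v=\min\{t,2T+1\}$. Then $\hat p^2\le(1+\gamma+K^2e^{-\varepsilon t}+o(1))n^2$, so $S(\hat p)\ge r(1-\gamma-K^2e^{-\varepsilon t})-o(1)$. Either case gives the lower bound. ∎

### B.2 Proof of Theorem 5.6

Let $Y_t=\mathcal D(p_t)-\delta-(1-\varepsilon/2)^t\mathcal D(p_0)$, so that $Y_0<0$. Proposition A.3(c), Lemma A.4 and $\chi\ge\mathcal D$ give
$$Y_t-Y_u+\frac\varepsilon2\sum_{j=u}^{t-1}Y_j\le\tfrac12\vartheta^2\varepsilon t+o(1).$$
If $Y_t>0$, let $u<t$ be the last time with $Y_u\le0$. The left side is then at least $Y_t$. ∎

### B.3 Proof of Theorem 5.7

We compare the gradients of the averaged iterates and of the flow. Let $s_j^\star=\int_j^{j+1}\nabla L(X(t))\,dt$. Then $|s_j^\star|\le\vartheta n$ and $X(j+1)-X(j)=-P_\star^{-1}s_j^\star$.

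**Step 1. Discretize the flow.** In a mode of $P_\star^{-1/2}HP_\star^{-1/2}$ with eigenvalue $\alpha\le\Lambda$, the gradient varies over $[j,j+1]$ by at most $\alpha e^{-\alpha(j-1)}$ times its initial value. The squares of these factors have bounded sum. Since $p_\star\le Cp_j$, the sequence
$$\tfrac12\big[\nabla L(X(j))+\nabla L(X(j+1))\big]-s_j^\star$$
is negligible. The trapezoid rule is exact for increments of a quadratic. Hence $-\varepsilon L(X(t))$ is within $o(1)$ of
$$I_t^\star:=\varepsilon\sum_{j<t}|s_j^\star|_{p_\star}^2\le\vartheta^2\varepsilon t.$$

**Step 2. Compare the gradients.** Apply the trapezoid rule to $\frac12\|\bar x_t-X(t)\|_H^2$, which vanishes at $t=1$. By Lemma A.4,
$$0\le-\varepsilon\sum_{j<t}(\bar s_j-s_j^\star)^\top P_j^{-1}\big[(\bar s_j-s_j^\star)-(P_jP_\star^{-1}-I)s_j^\star\big]+o(1).$$
Since $|s_j^\star|\le\vartheta p_\star$, we have $|(P_jP_\star^{-1}-I)s_j^\star|_j^2\le\vartheta^2\chi(p_j)$. Cauchy–Schwarz gives
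$$\varepsilon\sum_{j<t}|\bar s_j-s_j^\star|_j^2\le\vartheta^2\varepsilon\sum_{j<t}\chi(p_j)+o(1).$$

**Step 3. Compare the losses.** We also have $\|(P_j^{-1/2}-P_\star^{-1/2})s_j^\star\|^2\le\vartheta^2\chi(p_j)$. The triangle inequality, Proposition A.3(c) and Lemma A.4 yield
$$\big|\sqrt{I_t}-\sqrt{I_t^\star}\big|\le2\vartheta\big(2\mathcal D(p_0)+(\delta+\vartheta^2)\varepsilon t\big)^{1/2}+o(1).$$
Multiply by $\sqrt{I_t}+\sqrt{I_t^\star}\le2\vartheta\sqrt{\varepsilon t}+o(1)$ and divide by $\varepsilon$. ∎

### B.4 Proofs of Proposition 5.5 and Corollary 5.8

The unconstrained minimizer in (7) is $n$, which is feasible exactly when $r\le1$.

Let $r>1$. Since $H\succeq\Lambda rN^{1/2}\psi\psi^\top N^{1/2}$, feasibility gives $\sum_i\psi_i^2n_i/p_{\star,i}\le1/r$. Using $p_\star\ge n$,
$$1-\frac1r\le\sum_i\psi_i^2\Big(1-\frac{n_i}{p_{\star,i}}\Big)\le k_1(1-\mathcal E).$$
Cauchy–Schwarz gives $\|p_\star\|_1\ge1/\mathcal E$. Comparing $p_\star$ with the feasible point $rn$ gives $1/\mathcal E+\mathcal E\le r+1/r$, so $\mathcal E\ge1/r$. This proves the proposition.

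For the corollary, averaging over the signs gives
$$\mathbb E\|P_\star^{-1}b\|_H^2\le\sum_iH_{ii}\le\kappa\max_in_i=o(\varepsilon^2).$$
The speed $\|\dot X\|_H$ is nonincreasing, as one sees mode by mode. So w.h.p. $\|X(t)\|_H\le o(1)$ throughout. By (9), $|\nabla L(X(t))-b|\le o(1)n$.

Thus Theorem 5.7 applies, and $-\varepsilon L(X(t))$ is within $o(1)$ of $\varepsilon t\vartheta^2\mathcal E/4$. The denominator in the corollary equals $t\vartheta^2/4$ in our units, which gives the displayed bound. Lemma A.1 bounds $\mathcal D(p_0)$ independently of $\tau$. The limits and thresholds now follow from Theorem 5.4 and Proposition 5.5. ∎

## C Proof of the A Priori Bounds

We first assume a bound on the average amplitude, and remove this assumption at the end. Fix a constant $M$. Let $t_*$ be the largest $t\le t_{\max}$ such that
$$\varepsilon\sum_{j\le t}a_j\le M\qquad\text{and}\qquad p_j\ge n/2\ \text{ for all }j<t.$$
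Then $\{t\le t_*\}\in\mathcal F_{t-1}$. Constants in C.1–C.3 may depend on $M$.

Pathwise estimates are made on the event of Lemma A.2. There $\varepsilon\sum_{j\le t_*}a_j^+\le C$. Since $p_j\le p_{j-1}+\varepsilon g_j^2/(2p_{j-1})$, we also have $\|p_t\|_1\le C$ for $t\le t_*$.

### C.1 No Overshoot

We prove (a) for $t\le t_*$. An overshoot would contain a block of steps that is unstable but has small amplitude. We exclude such blocks by adapting the two-trajectory coupling that Jin et al. (2017) use for saddle points.

**Step 1. Find a quiet block.** Fix $\gamma>0$. In this subsection constants may depend on $\gamma$. Let $J=\lceil C_1\ell\rceil$, with $C_1\ge1$ chosen below. Call the block $(u,u+J]$ *quiet* if

- $a_j^+\le C_2J$ for $u<j\le u+J$, and
- $p_j\ge n/2$ and $\|p_j\|_1\le C_2$ for $u\le j\le u+J$.

Suppose $S(p_t)>1+2\gamma$ for some $t\le t_*$. By (10), $S(p_u)\ge1+\gamma$ for $t-c/\varepsilon\le u\le t$. Also $t>c/\varepsilon$, because $S(p_0)\le1$. This interval contains at least $c/(2\varepsilon J)$ disjoint blocks. One of them is quiet if $C_2$ is large enough, independently of $C_1$.

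By a union bound, it suffices to prove
$$\Pr\big((u,u+J]\text{ is quiet}\mid\mathcal F_u\big)\le\varepsilon^2\quad\text{whenever }S(p_u)\ge1+\gamma.\tag{12}$$

**Step 2. Couple two trajectories.** Shift time so that $u=0$. We may assume $p_0\ge n/2$. Let $e$ be a unit top eigenvector of $G=H^{1/2}P_0^{-1}H^{1/2}$. Its eigenvalue $\alpha$ lies in $[(1+\gamma)\Lambda,2\Lambda r]$, so $\varrho:=\varrho(\alpha)\ge1+c$.

By (8), we can write
$$\xi_1=\tilde\xi+\sqrt{\nu/(\Lambda r)}\,ZH^{1/2}e,$$
with $Z$ standard normal and independent of $\tilde\xi$. Fix all randomness except $Z$. Take two values $Z,Z'$ that both make the block quiet, and put $\phi=\sqrt{\nu/(\Lambda r)}(Z-Z')$.

Define $y_1=\phi e$ and $y_j=H^{1/2}(x_j-x_j')$ for $j\ge2$. Let $w_0=0$ and $w_j=\beta w_{j-1}+(1-\beta)y_j$. Then $g_j-g_j'=H^{1/2}y_j$ and $m_j-m_j'=H^{1/2}w_j$. Moreover,
$$y_{j+1}=\mathbf 1_{j\ge2}\,y_j-Gw_j+f_j,$$
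where
$$f_j=H^{1/2}\big(P_0^{-1}-P_j'^{-1}\big)H^{1/2}w_j+H^{1/2}\big(P_j'^{-1}-P_j^{-1}\big)m_j.$$

**Step 3. Bound the effect of adaptation.** By (11),
$$\sum_in_i^2\Big|\frac1{p'_{l,i}}-\frac1{p'_{l-1,i}}\Big|\le C\varepsilon\big(1+|g_l'|^2_{p'_{l-1}}\big)\le C\varepsilon J.$$
By (9), the first term of $f_j$ has norm at most $C\varepsilon J^2\|w_j\|$.

For the second term, (9) gives
$$\Big|\frac1{p_j}-\frac1{p_j'}\Big|\le\frac{\varepsilon\sqrt\kappa\,n\sum_{l\le j}(|g_l|+|g_l'|)\|y_l\|}{p_jp_j'(p_j+p_j')}.$$
The denominator is at least $\frac14n^2\max\{p_j,\sqrt{p_jp_j'}\}$. By (9), Cauchy–Schwarz and (10), the second term has norm at most
$$C\varepsilon\sum_{l\le j}|m_j|_{p_j}\big(|g_l|_{p_j}+|g_l'|_{p_j'}\big)\|y_l\|\le C\varepsilon J\sum_{l\le j}\|y_l\|.$$

**Step 4. The trajectories separate.** Put $z_j=(y_{j+1},w_j)$ and
$$Y=\max\Big\{|\phi|,\ \max_{1\le j\le J}\varrho^{-j}\|z_j\|\Big\}.$$
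Step 3 gives $\|f_j\|\le C\varepsilon J^2\varrho^jY$. With $f\equiv0$, the solution would be
$$z_j^0=\big(F(G)^j-F(G)^{j-1}\big)(\phi e,0).$$
Since $\alpha$ is the top eigenvalue, Lemma 4.1 gives $\|F(G)^j\|\le C\varrho^j$. Variation of constants yields
$$\|z_j-z_j^0\|\le C\varepsilon J^3\varrho^jY.$$
By (6), $\varepsilon J^3\to0$. Hence $Y\le C|\phi|$, and the last claim of Lemma 4.1 gives $|e^\top w_J|\ge c\varrho^J|\phi|$.

On the other hand, both trajectories are quiet. By (9) and $\|m\|_1\le\|p\|_1^{1/2}|m|_p$,
$$\alpha|e^\top w_J|=\big|e^\top H^{1/2}P_0^{-1}(m_J-m_J')\big|\le C\big(\|m_J\|_1+\|m_J'\|_1\big)\le C\sqrt J.$$
So the quiet values of $Z$ lie in an interval of length $C\sqrt{J/\nu}\,\varrho^{-J}$. For large $C_1$ this is at most $\varepsilon^2$, which proves (12). Since $\gamma$ was arbitrary, (a) holds up to $t_*$.

### C.2 No Spikes

We prove (b) for $t\le t_*$. The energy inequality bounds the distance from $x_t$ to each recent iterate. Averaging over those iterates with harmonic weights removes the terms that we cannot control individually.

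**Step 1. Energy over a short window.** Let $U_t$ be the energy $U$ at position $x_t$, momentum $m_{t-1}$ and preconditioner $p_{t-1}$. By (11), replacing $p_{t-1}$ by $p_t$ changes it by at most $C\theta_ta_t$. The relations (3) are algebraic, so they apply with $p=p_t$. Thus
$$U_{t+1}-U_t\le C(S(p_t)-1)_+a_t+C\big(\sqrt{a_t}\,|\xi_t|_n+|\xi_t|_n^2\big)+C\theta_ta_t.$$

Let $Q=\lceil\varepsilon^{-1/2}\rceil$ and $\Theta_t=\varepsilon\sum_{j<t}\theta_ja_j$. Note that $\varepsilon Q\ell\to0$. For $\max\{1,t-Q\}\le u<t$, part (a) and Cauchy–Schwarz give
$$\varepsilon(U_t-U_u)\le o(1)+C\Theta_t.$$
We also have $U_u\le(1+\omega)L(x_u)+Ca_u$. By (10),
$$|s_u^\top(x_t-x_u)|\le C\sqrt{a_u}\sum_{j=u}^{t-1}\sqrt{a_j^+}.$$
Apply (4) with $x^\circ=x_u$, and use $|s_t-s_u|\le\sqrt\kappa\|x_t-x_u\|_H\,n$. For every $i$,
$$\frac{\varepsilon s_{t,i}^2}{p_{t-1,i}^2}\le o(1)+C\Theta_t+\frac{2\varepsilon s_{u,i}^2}{p_{t-1,i}^2}+C\varepsilon\sqrt{a_u}\sum_{j=u}^{t-1}\sqrt{a_j^+}.\tag{13}$$

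**Step 2. Average over the starting time.** If $1<t\le Q$, take $u=1$. The last two terms of (13) are then $O(\varepsilon+\sqrt{\varepsilon Q})=o(1)$.

If $t>Q$, average (13) over $u=t-l$ for $1\le l\le Q$. Use the weights $1/(lh)$, where $h=\sum_{l\le Q}1/l\to\infty$. The update of $p$ and Lemma A.2 give
$$\varepsilon\sum_us_{u,i}^2\le2\varepsilon\sum_ug_{u,i}^2+C\varepsilon Q\ell n_i^2\le Cp_{t-1,i}^2.$$
So the third term of (13) averages to at most $C/h$.

For the fourth term we use Hardy's inequality, $\sum_l(l^{-1}\sum_{j\le l}z_j)^2\le4\sum_lz_l^2$ (Hardy et al., 1952, Theorem 326). With Cauchy–Schwarz, it gives
$$\frac\varepsilon h\sum_{l\le Q}\sqrt{a_{t-l}}\;\frac1l\sum_{j\le l}\sqrt{a_{t-j}^+}\le\frac{2\varepsilon}h\sum_{j<t}a_j^+\le\frac Ch.$$

**Step 3. Close the estimate.** Since $\varepsilon\xi_t^2/p_{t-1}^2\le C\varepsilon\ell$, we have shown
$$\theta_t\le o(1)+C\varepsilon\sum_{j<t}\theta_ja_j.$$
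This also holds at $t=1$. The discrete Gronwall inequality gives $\theta_t\le o(1)e^{CM}=o(1)$. It follows that $\varepsilon|g_t|_{t-1}^2\le\theta_t\|p_{t-1}\|_1\le o(1)$.

By Jensen's inequality and (10),
$$a_t^+\le C\Big(1+|\xi_t|_n^2+|g_t|_{t-1}^2+\sum_{j<t}\beta^{t-1-j}|g_j|_{j-1}^2\Big),\tag{14}$$
with $C$ independent of $M$. Hence $\varepsilon a_t^+\le o(1)$, which proves (b) up to $t_*$.

### C.3 The Relative Entropy Inequality

We prove (c) for $t\le t_*$ by adding the change of $\varepsilon V$ to the change of $2\mathcal D$. Write $p=p_{t-1}$ and $w_i=1/p_i-p_{\star,i}/p_i^2$, so that $|w_i|\le C/p_i$.

Each $p_i^2$ changes by a relative amount at most $\theta_t=o(1)$. Taylor expansion in the variables $p_i^2$ gives
$$2\mathcal D(p_t)-2\mathcal D(p_{t-1})=\varepsilon\sum_iw_i(g_{t,i}^2-p_i^2)+O(\varepsilon\theta_ta_t^+).\tag{15}$$
The conditional mean of $g_{t,i}^2$ is $s_{t,i}^2+n_i^2$. Since $P_\star\succeq H/\Lambda$,
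$$\sum_iw_is_{t,i}^2\le\Pi_t:=s_t^\top\big(P^{-1}-P^{-1}HP^{-1}/\Lambda\big)s_t.$$
By Lemma A.1 and (a),
$$\sum_iw_i(n_i^2-p_i^2)\le-\chi(p)+o(1).$$

Define $V_t$ in the same way as $U_t$. Apply (3) with $p_t$, and then replace $p_t$ by $p_{t-1}$ using (11). This gives
$$V_{t+1}-V_t=-\Pi_t+\tfrac12\operatorname{tr}(\Gamma P^{-1}HP^{-1})+\text{a martingale difference}+O(\theta_ta_t^+).$$
By (8) and Lemma A.2, the trace term is at most $(1+o(1))\delta\sum_in_i=\delta+o(1)$.

The terms $\Pi_t$ cancel when we add the two relations:
$$2\mathcal D(p_t)-2\mathcal D(p_{t-1})+\varepsilon(V_{t+1}-V_t)\le\varepsilon\big[-\chi(p_{t-1})+\delta+o(1)+\mathcal M_t+C\theta_ta_t^+\big].$$
Here $\mathcal M_t$ is a martingale difference. On $\{t\le t_*\}$,
$$|\mathcal M_t|\le C\big(1+\sqrt{a_t}\,|\xi_t|_n+|\xi_t|_n^2\big).$$
Since $\mathbb E|\xi_t|_n^4\le3$, its conditional variance is at most $Ca_t$. By Doob's inequality, the maximum over $t\le t_*$ of $|\varepsilon\sum_{j\le t}\mathcal M_j|$ has second moment at most $C\varepsilon M$.

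Finally, (b) gives $\varepsilon|V_t-L(x_t)|\le o(1)$ for $t\le t_*+1$. Summing over time proves (c) up to $t_*$.

### C.4 Removing the Stopping Time

In this step, $C'$ denotes constants independent of $M$. For $t\le t_*$, convexity and Cauchy–Schwarz give
$$-\varepsilon L(x_{t+1})\le\varepsilon\sum_{j\le t}b^\top P_j^{-1}m_j\le C'(1+\sqrt M).$$
By (c) with $u=0$, we get $\mathcal D(p_t)\le C'(1+\sqrt M)$. The same bound holds for $\|p_t\|_1$, because $\|p\|_1\le2\mathcal D(p)+2\|p_\star\|_1$.

The expansion used in (15), applied to $\|p\|_1$, gives
$$\varepsilon\sum_{j\le t_*}|g_j|_{j-1}^2\le2\|p_{t_*}\|_1+\varepsilon\sum_{j\le t_*}\|p_{j-1}\|_1+o(1)\le C'(1+\sqrt M).$$
By (14), $\varepsilon\sum_{j\le t_*}a_j\le C'(1+\sqrt M)$.

Choose $M$ so that this is at most $M-1$. We have $\varepsilon a_{t_*+1}\le C\varepsilon a_{t_*}^+\le o(1)$ and $p_{t_*}\ge n/2$. Maximality therefore forces $t_*=t_{\max}$. This proves (a)–(d) of Proposition A.3. ∎

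## D Auxiliary Results

**Proof of Lemma 4.1.** The eigenvalues $z_1,z_2$ of $F$ solve
$$z^2-\big(1+\beta-(1-\beta)\alpha\big)z+\beta=0.$$
Order them so that $|z_2|\le|z_1|$. Then $|z_2|\le\sqrt\beta$. Both lie in the open unit disk exactly when $0<\alpha<\Lambda$, and $z_1=1-\alpha+O(\alpha^2)$ near zero. For $\alpha>\Lambda$, both are nonpositive and $|z_1|$ increases from one. Together with compactness, this gives the claims about $\varrho$.

By Cayley–Hamilton, for $j\ge1$,
$$F^j=h_jF-\beta h_{j-1}I,\qquad h_j=\sum_{l=0}^{j-1}z_1^lz_2^{j-1-l}.$$
A geometric sum gives $|h_j|\le C\varrho^j$, which proves both upper bounds. For $\alpha>\Lambda$, the signs of $h_j$ alternate and $|h_j|\ge\varrho^{j-1}$. The lower bound follows from $(F^j)_{21}=(1-\beta)h_j$. ∎

**Proof of Lemma 4.2.** Each mode contributes $-sm+\alpha m^2/2$ to $\Delta L$. Adding the summand of $V$ evaluated at $(s-\alpha m,m)$ gives
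$$\frac{\beta s^2}{1-\beta^2}-\Big(1+\frac{\alpha\beta}{1+\beta}\Big)\frac{sm}{1-\beta}+\frac\alpha2\Big(\frac m{1-\beta}\Big)^2.$$
Substitute $m/(1-\beta)=\bar\beta\mu+s+\xi$, and subtract the summand at $(s,\mu)$. The $s\mu$ and $\mu^2$ terms cancel. Using $\frac12-\frac\beta{1+\beta}=\frac1\Lambda$, we obtain $\Delta V$.

For $W$, the identity $s+\xi=\frac12(m+\mu)+\frac\Lambda4(m-\mu)$ shows that each mode contributes
$$-\tfrac12s(m+\mu)+\tfrac\Lambda8(m^2-\mu^2)=-\tfrac14(m+\mu)^2+\tfrac12\xi(m+\mu)\le\tfrac14\xi^2.$$

For (4), let $y$ and $s^\circ$ be the coordinates of $A^{1/2}P^{1/2}(x-x^\circ)$ and $P^{-1/2}\nabla L(x^\circ)$ in one mode. Then $s=s^\circ+\sqrt\alpha\,y$, and subtracting the tangent replaces $L$ by $\sum y^2/2$.

First suppose $s^\circ=0$. The contribution of $W$ is
$$\tfrac12\big(y+\tfrac12\sqrt\alpha\,\mu\big)^2+\tfrac18(\Lambda-\alpha)\mu^2.$$
On the compact set $\{0\le\alpha\le\Lambda,\ y^2+\mu^2=1\}$, this is nonnegative. It vanishes only when $\alpha=\Lambda$ and $s=-\Lambda\mu/2$. At those points, the contribution of $V$ is
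$$s^2\Big(\frac\Lambda8-\frac\beta{1-\beta^2}\Big)=\frac{s^2}{2\Lambda}>0.$$
So for large $\omega$, the contribution of $U$ is at least $c(y^2+\mu^2)$. By continuity, this persists for $\alpha\le(1+\gamma_0)\Lambda$ with a smaller $c$.

A nonzero $s^\circ$ changes the contribution by $O(|s^\circ|(|s^\circ|+|y|+|\mu|))$. Young's inequality and summation over modes give (4). ∎

**Proof of Lemma A.1.** The constraint in (7) is $P\succeq H/\Lambda$. The objective is strictly convex and coercive on $p>0$, and the program is strictly feasible. So the minimizer is unique, and there is $Z\succeq0$ with
$$Z_{ii}=1-n_i^2/p_{\star,i}^2,\qquad P_\star Z=HZ/\Lambda.$$
In particular $p_\star\ge n$. Put $Y=H^{1/2}ZH^{1/2}/\Lambda^2$ and $\pi_i=p_{\star,i}^2-n_i^2$. Then
$$\pi_i=(H^{1/2}YH^{1/2})_{ii},\qquad\Lambda\operatorname{tr}Y=\sum_i\frac{\pi_i}{p_{\star,i}}\le2\max\{1,r\}.$$
The last bound compares the objective with its value at $\max\{1,r\}n$. Hence $\pi_i\le H_{ii}\operatorname{tr}Y\le Cn_i^2$.

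For any $p>0$, we have $\sum_i\pi_i/p_i=\operatorname{tr}(YH^{1/2}P^{-1}H^{1/2})\le S(p)\Lambda\operatorname{tr}Y$. Therefore
$$\sum_i\pi_i\Big(\frac1{p_{\star,i}}-\frac1{p_i}\Big)\ge-C(S(p)-1)_+.$$
The lemma follows by summing the coordinatewise identity
$$\Big(1-\frac{n^2}{p^2}\Big)(p-p_\star)=\pi\Big(\frac1{p_\star}-\frac1p\Big)+\frac{(p-p_\star)^2}p\Big(1+\frac{n^2}{pp_\star}\Big).\qquad∎$$

**Proof of Lemma A.2.** The variables $|\xi_t|_n^2$ are independent, with mean one and variance at most two. Chebyshev's inequality gives the first claim. Gaussian tails and a union bound give the second.

For any value of $s_{j,i}$ and any $z\ge0$,
$$\mathbb E\big[e^{-zg_{j,i}^2/n_i^2}\mid\mathcal F_{j-1}\big]\le(1+2z)^{-1/2}\le e^{-z+z^2}.$$
The weights $\varepsilon(1-\varepsilon)^{t-j}$ have squares summing to at most $\varepsilon$, and $p_0\ge n$. Chernoff's bound gives
$$\Pr\big(p_{t,i}^2\le(1-y)n_i^2\big)\le e^{-y^2/(4\varepsilon)}.$$
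Take $y=\sqrt{12\varepsilon\ell}$ and a union bound over $t$ and $i$. ∎

**Proof of Lemma A.4.** The times $t<R$ contribute only $O(R\bar\theta)$ to the sums below. For $t\ge R$, the identity $g_j=m_j+\bar\beta(m_j-m_{j-1})$ gives
$$f_t=\bar\xi_t-\frac{\bar\beta}R(m_t-m_{t-R})+\frac1R\sum_{j=t-R+1}^t(P_tP_j^{-1}-I)m_j.$$
The first term is negligible by Markov's inequality, since $\mathbb E|\bar\xi_t|_n^2=1/R$. The other two are negligible by Proposition A.3(b) and (d). So is $\bar s_{t+1}-\bar s_t=(s_{t+1}-s_{t-R+1})/R$.

Sum the identity
$$L(\bar x_{j+1})-L(\bar x_j)=\tfrac12(\bar s_j+\bar s_{j+1})^\top(\bar x_{j+1}-\bar x_j)$$
over $j<t$. By Cauchy–Schwarz and (d), $|\varepsilon L(\bar x_t)+I_t|\le o(1)$. Also,
$$\varepsilon|L(x_t)-L(\bar x_t)|=\tfrac\varepsilon2\big|(s_t+\bar s_t)^\top(x_t-\bar x_t)\big|\le CR\bar\theta=o(1).$$
Finally, convexity and $|b|_j\le(1+o(1))\vartheta$ give
$$I_t\le-\varepsilon b^\top\bar x_t+o(1)\le\vartheta\sqrt{\varepsilon t\,I_t}+o(1).$$
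Hence $I_t\le\vartheta^2\varepsilon t+o(1)$. ∎
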